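# Bounded-Memory Recovery of Hidden Permutation Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with $S=\lfloor N^\sigma\rfloor$ bits of memory reads $q$ i.i.d. edges of a uniform permutation $\pi$ on $[N]$ and asks $r$ adaptive batches of at most $S$ membership queries. It must list $\lfloor N^\gamma\rfloor$ pairs $(x,\pi^k(x))$, where $0<\gamma<\sigma<1$. For $\log N\ll k\le N^\kappa$, with $\kappa>0$ a constant, we prove a sharp $0$–$1$ threshold at
$$
\frac{2q}{N}+r=\frac{k}{\lfloor(1-\gamma)/(1-\sigma)\rfloor},
$$
provided the ratio inside the floor is not an integer. Thus $N$ samples are worth exactly two rounds of queries, and the threshold is a staircase in the memory exponent.

The lower bound follows from a switching inequality that remains effective when every edge is sampled polynomially many times. The same inequality shows that separating *any* two $d$-regular graphs of girth at least $g$, for $\Omega(\log N)\le g\le N^c$, takes $\Omega(gN)$ samples, even with $N^\sigma$ qubits of memory. This gives the optimal $\Theta(kN)$ sample complexity for gap cycle counting in stochastic streams, and an $\Omega(N\log N)$ bound for beating ratio $1/2$ for Max-Cut.

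## 1 Introduction

An edge of a hidden permutation helps to compute $\pi^k(x)$ only if the learner still remembers it when the neighboring edges appear. Wan, Liu and Hu [WLH26] found the sharp sample threshold for listing iterates at fixed depth, for a learner that keeps its whole sample and asks one batch of queries. Their open problems include growing depth, several batches, and computationally restricted learners. With unlimited memory, depth is cheap, because $O(N\log N)$ samples reveal all of $\pi$. We determine the cost of depth for a learner that cannot store $\pi$.

Take a list of size $m=\lfloor N^{1/2}\rfloor$, depth $k=\lceil\log^2N\rceil$, and no queries. The learner can choose about $N^\sigma$ anchor points and grow a walk in both directions from each. Each end advances once per $N$ samples, so about $kN/2$ samples suffice when $\sigma>1/2$. About $N^{2\sigma-1}$ pairs of these walks meet end to end. Once $\sigma>3/4$, such pairs fill the list, and $kN/4$ samples suffice. Once $\sigma>5/6$, triples lower the cost to $kN/6$. We show that no other use of memory improves these constants.

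Two difficulties arise in the converse. The first is repetition. Streaming lower bounds for pointer chasing usually divide the input among players whose shares are independent. Here every edge occurs about $k$ times, and any $O(N\log N)$ consecutive samples contain the whole input. We use the repetition instead: a small memory does not notice when a *random* edge is withheld for a short time. The edges on the target walk are not random given the graph. Lemma 4.4 handles this by exchanging part of the walk with a random copy, erasing edges there, and exchanging back.

The second difficulty is that the learner chooses its starts. We must therefore bound its success on a random start at the scale $m/N$. A total-variation argument gains about $\sqrt{S/N}$ for each anchor that the walk requires, which is half of the correct exponent. We recover the full factor $S/N$ by taking mixed differences of the *square roots* of transcript probabilities.

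**Contributions.**

1. **Sharp memory–sample–round threshold.** Theorem 3.1 locates the threshold for list recovery with its leading constant. Corollary 3.2 shows that the threshold for a prescribed start is $q/N+r=k$, for every $\sigma<1$.
2. **A switching inequality.** Theorem 3.3 bounds the joint effect of several separated local changes to a graph on any bounded-memory learner. Its losses are polynomial in the number of samples per edge.
3. **Indistinguishability at large girth.** Theorem 5.1 shows that, with $o(gN)$ samples, all randomly labeled $d$-regular graphs of girth at least $g$ look alike. Corollaries 5.2 and 5.3 give the consequences for cycle counting, Max-Cut and independent sets.

**Organization.** Section 2 sets up the model and Section 3 states the thresholds. Section 4 proves them, and Section 5 treats regular graphs. Sections 6 and 7 discuss earlier work and remaining questions. Appendix A proves a combinatorial lemma used in Section 5.

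## 2 Model and Notation

We identify a permutation $\pi$ of $[N]$ with the digraph whose arcs are $(x,\pi(x))$. An undirected graph has two opposite arcs for each edge. For a permutation $\alpha$, the digraph $\alpha\Gamma$ is $\Gamma$ with each vertex $v$ relabeled $\alpha(v)$. We write $\|\cdot\|_a$ for the Schatten $a$-norm, and $C_n$ for constants that depend only on $n$.

### 2.1 Samples, batches, and memory

**Definition 2.1 (Learner).** An $(S,q,r)$-learner keeps a state of $S$ bits. It processes $q$ samples and $r$ batches, interleaved in an order that it fixes in advance.

- A *sample* is an independent uniform arc of the hidden digraph.
- A *batch* is a set of at most $S$ vertices, determined by the current state. Its answer lists all arcs leaving those vertices.

After each sample or answer, the learner updates its state by an arbitrary function. Its output is a function of the final state. All these functions may depend on the time and on a random seed, which is not charged to memory.

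A *quantum* learner keeps $S$ qubits, updates them by channels, and obtains its batches and output by measurements. Learners are classical unless stated otherwise.

**Definition 2.2 (List recovery [WLH26]).** The hidden permutation $\pi$ is uniform. The learner outputs $m$ pairs, and succeeds if they have the form $(x,\pi^k(x))$ for $m$ distinct values of $x$.

### 2.2 Steps and switching families

A *stepped learner of intensity $\eta$* runs for $T$ steps, each designated in advance as a query step or a sample step. A query step is one batch. In a sample step, each arc independently arrives a $\operatorname{Poisson}(\eta)$ number of times, at uniform times in $[0,1]$, and the learner sees the arrivals in order. Memory is bounded only between steps. Update rules are extended arbitrarily to all possible data. We write $\lambda$ for $\eta$ times the number of sample steps.

For a vertex set $I$, let $E(I)$ be the set of arcs with at least one end in $I$. The *closure* $\bar I$ consists of $I$ and the ends of these arcs, and the *boundary* is $\bar I\setminus I$. A set $I'$ is a *copy* of $I$ if some isomorphism $(\bar I,E(I))\to(\bar I',E(I'))$ maps $I$ onto $I'$.

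**Definition 2.3 (Switching family).** An $(n,R,w)$-switching family consists of digraphs $\Gamma^z$ on $[N]$, for $z\in\{0,1\}^n$, together with *regions* $I_j$, *cores* $D_j\subseteq I_j$, and sets $I_{j,y}$, for $j\in[n]$ and $y\in[R]$. We require the following.

- The arcs with both ends in $D_j$ depend only on $z_j$. The arcs lying in no core do not depend on $z$.
- The closures of the $n(R+1)$ sets $I_j$ and $I_{j,y}$ are pairwise disjoint.
- In every $\Gamma^z$, each $I_{j,y}$ is a copy of $I_j$, and $|E(I_j)|\le w$.

**Definition 2.4 (Slow regions).** Given the arrivals, define the *unreached sets* $I_j=U_0\supseteq U_1\supseteq\dots\supseteq U_T$ as follows.

- At a sample step $t$, remove every vertex joined to the complement of $U_{t-1}$ by a path of arcs arriving in that step, ignoring directions.
- At a query step $t$, remove the head of every arc whose tail is outside $U_{t-1}$.

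Region $j$ is *slow* if $D_j\subseteq U_T$.

Thus a region is slow when exploration from its whole boundary fails to reach its core. The definition does not depend on what the learner stores.

## 3 Main Results

**Theorem 3.1 (Sharp staircase threshold).** *Assume the following.*

- *The exponents $0<\gamma<\sigma<1$ are fixed, and $(1-\gamma)/(1-\sigma)$ is not an integer. Its floor is $s$.*
- *The constant $\kappa\in(0,\gamma)$ is small enough that*
$$
(s+1)\kappa<(1-\gamma)-s(1-\sigma),\qquad 9(s+1)\kappa<(s+1)(1-\sigma)-(1-\gamma).\tag{3.1}
$$
- *The parameters satisfy $m=\lfloor N^\gamma\rfloor$, $S=\lfloor N^\sigma\rfloor$, $k\le N^\kappa$ and $k/\log N\to\infty$.*

*For each fixed $\varepsilon\in(0,1)$, list recovery behaves as follows, uniformly in $q$ and $r$.*

- ***Part 1 (Lower bound).*** *If $2q/N+r\le(1-\varepsilon)k/s$, every $(S,q,r)$-learner succeeds with probability $o(1)$.*
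- ***Part 2 (Upper bound).*** *If $2q/N+r\ge(1+\varepsilon)k/s$, an explicit $(S,q,r)$-learner succeeds with probability $1-o(1)$.*

When the start is prescribed, the staircase disappears.

**Corollary 3.2 (Sharp prescribed-start baseline).** *Fix $\sigma,\varepsilon\in(0,1)$, let $S=\lfloor N^\sigma\rfloor$, and let $k\to\infty$ with $k\le N^{(1-\sigma)/10}$. An $(S,q,r)$-learner initially receives an independent uniform $x$ and must output $\pi^k(x)$. If $q/N+r\le(1-\varepsilon)k$, it succeeds with probability $o(1)$. If $q/N+r\ge(1+\varepsilon)k$, success probability $1-o(1)$ is attainable with $O(\log N)$ bits.*

Both lower bounds are consequences of the following inequality.

**Theorem 3.3 (Switching inequality).** *Assume the following.*

- *A stepped learner has $T\ge1$ steps, intensity $\eta$, memory $S\ge\log_2N$, and a fixed seed.*
- *The digraphs $\Gamma^z$ form an $(n,R,w)$-switching family with $\eta w\le1/2$. Each region fails to be slow with probability at most $p$.*
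- *The learner runs on $\alpha\Gamma^z$, with $\alpha$ uniform. Its initial state may depend on the labels of vertices outside all the sets $I_j$ and $I_{j,y}$.*

*Put $\delta=T^2\sqrt{S/R}$.*

- ***Part 1 (Distinguishing).*** *The final state $\rho$ of a classical or quantum learner satisfies*
$$
\mathbb E_\alpha\Big\|\sum_z(-1)^{|z|}\rho(\alpha\Gamma^z)\Big\|_1\le C_n(p+\delta)^n.
$$
- ***Part 2 (Rare events).*** *For a classical learner, every event $\mathcal E$ determined by $\alpha$ and the final state satisfies*
$$
\mathbb P_0[\mathcal E]\le np+C_n\Big(\delta^{2n}+\sum_{z\ne0}\mathbb P_z[\mathcal E]\Big),
$$
*where $\mathbb P_z$ refers to the run on $\alpha\Gamma^z$.*

**Proof architecture.** Below the threshold, a random walk of length $k$ has room for $s+1$ disjoint slow regions. A switch in any one of them disconnects the start from its iterate, after which the learner lists that pair with probability at most $m/N^2$. Theorem 3.3 then bounds the probability of listing the true pair by roughly $m/N^2+(S/N)^{s+1}$. A successful learner needs probability of order $m/N$.

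## 4 Proof of the Sharp Staircase Threshold

### 4.1 Poisson steps and crossing times

**Lemma 4.1 (Poisson steps).** *Let the hidden digraph have $e\ge N$ arcs, and let $N^{-1/2}\le\eta\le1$ and $q,r\le N^2$. Every classical or quantum $(S,q,r)$-learner can be simulated, with error $N^{-\omega(1)}$, by a stepped learner with the same memory, $r$ query steps, and*
$$
\lambda\le(1+o(1))\,q/e+\eta(r+1).
$$
*The simulation depends on the digraph only through $e$.*

*Proof.* A sample step has $\operatorname{Poisson}(\eta e)$ arrivals. Given their number, they are i.i.d. uniform arcs. The number is at least $b=\lfloor\eta e-(\eta e)^{2/3}\rfloor$, except with probability $\exp(-\Omega(N^{1/6}))$. The batches divide the samples into at most $r+1$ stretches. Simulate a stretch of length $q_i$ by $\lceil q_i/b\rceil$ steps, using at most $b$ arrivals from each. ∎

**Lemma 4.2 (Crossing time).** *Suppose any two vertices are joined by at most $\mu\le2$ arcs. Suppose also that, ignoring directions, $E(I_j)$ contains at most $K$ simple paths from the boundary to $D_j$, and that each of them satisfies one of these conditions:*

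- *it has at least $x+r$ edges;*
- *it has at least $x$ edges, and no arc points forward along it.*

*For fixed $\theta>1$ and $\eta\to0$, the region fails to be slow with probability at most*
$$
K\theta^{-x}\exp\big((1+o(1))\mu\lambda(\theta-1)\big).
$$

*Proof.* By induction on $t$, a vertex removed by step $t$ is reached by a walk from the boundary whose edges are used at nondecreasing steps. The walk uses arriving arcs at sample steps, and at most one forward arc at each query step. Deleting loops makes it a simple path.

On a fixed path, move a token greedily under these rules. To reach the core, it must cross at least $x$ edges during sample steps. Each attempt examines a new pair of an edge and a step, and succeeds with probability at most $\mu\eta$. A sample step ends at the first failure. Hence the number of edges crossed in one step has conditional generating function at most $(1-\mu\eta)/(1-\mu\eta\theta)$ at $\theta$. Multiply over the $\lambda/\eta$ sample steps, apply Markov's inequality, and sum over paths. ∎

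### 4.2 Erasing random blocks

We use the hypercontractive inequality of Ben-Aroya, Regev and de Wolf [BRW08, Theorem 1]. For $1\le a\le2$ and a matrix-valued function $\xi$ on a uniform cube $\{\pm1\}^\Omega$, it states that
$$
\sum_{A\subseteq\Omega}(a-1)^{|A|}\|\hat\xi(A)\|_a^2\le\big(\mathbb E\|\xi\|_a^a\big)^{2/a}.\tag{4.1}
$$

Write $\xi[B]$ for the mean of $\xi$ given that all coordinates in $B$ equal $+1$. For a set function $f$ and disjoint sets $A,B$, put
$$
\Delta_Af(B)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f(B\cup A').
$$
Since $\xi[B]=\sum_{A\subseteq B}\hat\xi(A)$, we have $\Delta_A\xi[\emptyset]=\hat\xi(A)$.

**Lemma 4.3 (Erasure bounds).** *Let $\Omega\supseteq J\times[R]$, and let $A=\{(j,y_j):j\in J\}$ with independent uniform $y_j\in[R]$.*

*(a) If the values of $\xi$ are $2^S\times2^S$ matrices of trace norm at most $1$, then*
$$
\mathbb E\|\hat\xi(A)\|_1^2\le4(S/R)^{|J|}.
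$$

*(b) If $\xi$ takes values in $[2^{1-L},2]$ with $L\ge1$, and $f(B)=\sqrt{\xi[B]}$, then*
$$
\mathbb E|\Delta_Af(\emptyset)|^2\le C_{|J|}(L/R)^{|J|}\,\xi[\emptyset].
$$

*Proof.* For (a), take $a=1+1/S$ in (4.1). In dimension $2^S$ we have $\|X\|_a\le\|X\|_1\le2\|X\|_a$. Now average over the $R^{|J|}$ values of $A$.

For (b), take $a=1+1/L$. Since $\mathbb E\xi^a\le2^{a-1}\xi[\emptyset]$,
$$
(\mathbb E\xi^a)^{1/a}\le\xi[\emptyset]\,(2/\xi[\emptyset])^{1-1/a}\le2\xi[\emptyset].
$$
Therefore (4.1) gives
$$
\mathbb E\,\hat\xi(A)^2\le4(L/R)^{|J|}\,\xi[\emptyset]^2.\tag{4.2}
$$

We induct on $|J|$; the case $J=\emptyset$ is trivial. The product rule applied to $f\cdot f$ gives
$$
\hat\xi(A)=\sum_{B\subseteq A}\Delta_Bf(\emptyset)\,\Delta_{A\setminus B}f(B).
$$
The terms $B=\emptyset$ and $B=A$ sum to $(f(\emptyset)+f(A))\Delta_Af(\emptyset)$. Hence
$$
f(\emptyset)\,|\Delta_Af(\emptyset)|\le|\hat\xi(A)|+\sum_{\emptyset\ne B\subsetneq A}|\Delta_Bf(\emptyset)|\,|\Delta_{A\setminus B}f(B)|.\tag{4.3}
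$$

Index the terms of this sum by subsets of $J$. In one term, condition on $B$ and apply the induction hypothesis to $\xi$ with the coordinates in $B$ fixed to $+1$. This bounds the conditional second moment of the second factor by
$$
C(L/R)^{|A\setminus B|}\xi[B]\le C2^{|B|}(L/R)^{|A\setminus B|}\xi[\emptyset].
$$
Next apply the hypothesis to the first factor. Together with (4.2), this shows that every term on the right of (4.3) has second moment at most $C_{|J|}(L/R)^{|J|}\xi[\emptyset]^2$. Dividing by $f(\emptyset)^2=\xi[\emptyset]$ completes the induction. ∎

### 4.3 A hybrid chain through a slow region

The hybrids use different graphs at different steps. A *configuration* is a set of labeled arcs. At a sample step, each arc is either *free*, with independent Poisson arrivals, or *frozen*, with prescribed arrival times. We identify an arc frozen with no arrivals with an erased arc. At a query step, the arcs present are called free and are used to answer the batch. A *schedule* specifies a configuration for every step.

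In this subsection we fix one region and drop the index $j$. Its *territory* is $E(I)\cup\bigcup_yE(I_y)$. A *local schedule* describes the territory and uses only the labels of its vertices.

Call an arc of $E(I)$ *hidden at step $t$* if both its ends lie in $U_t$, and *exposed* otherwise. The *trace* records $U_0,\dots,U_T$ and the arrival times of the exposed arcs at each sample step.

Given $U_{t-1}$, the event $U_t=U$ at a sample step says two things. No arc with exactly one end in $U$ arrives, and every vertex of $U_{t-1}\setminus U$ is joined to the outside by arriving arcs that avoid $U$. Neither condition involves an arc inside $U$. At a query step, $U_t$ is determined by $U_{t-1}$ and the arcs entering it. Two facts follow.

- Conditioning on a trace freezes the exposed arcs at sample steps and leaves all other arcs free.
- A slow trace has the same probability for $z_j=0$ and $z_j=1$, because the arcs inside $D$ stay hidden throughout.

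So a slow trace and a labeling $\alpha$ determine two local schedules, one for each value of $z_j$.

Let $y\in[R]$ be uniform and independent of $\alpha$. Consider two local schedules, both functions of $(\alpha,y)$, that agree except at step $t$. They differ by a *move at step $t$* if there is a labeling $\beta=\alpha\circ\psi_y$ with the following properties. Here $\psi_y$ is a permutation supported on $I\cup I_y$ that does not depend on $\alpha$.

- **(M1)** Before step $t$, the schedules are functions of $\beta$ alone.
- **(M2)** If $t$ is a sample step, one of the two configurations is a function of $\beta$ alone. There are fixed sets $B_{y'}\subseteq E(I_{y'})$, for $y'\in[R]$, such that all the arcs $\beta B_{y'}$ are free in it. The other configuration is obtained by erasing $\beta B_y$.
- **(M3)** If $t$ is a query step, the configurations differ only in arcs with tail in $\beta(\bar I_y)$.

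Later steps may depend on $y$ in any way.

**Lemma 4.4 (Hybrid chain).** *For every slow trace, the local schedules for $z_j=0$ and $z_j=1$ are joined by at most $12T^2$ moves.*

*Proof.* Fix $z_j$, and let $\varphi_y$ be the isomorphism from $I$ to its copy $I_y$. Put $U_{T+1}=\emptyset$. Let $F_t$ be the set of arcs inside $U_t$ but not inside $U_{t+1}$. We run phases $t=0,\dots,T$. The net effect of phase $t$ will be:

1. to erase $F_t$ at steps $1,\dots,t$;
2. if $t+1$ is a query step, to erase there every exposed arc with tail in $U_t$.

*The schedule at the start of phase $t$.* Let $\partial$ be the set of arcs with exactly one end in $U_t$, and consider a step $i\le t$. All arcs inside $U_t$ are still free at step $i$. Every $e\in\partial$ is absent at step $i$, for one of three reasons.

- If $e$ is hidden at step $i$, then $e\in F_{t'}$ for some $i\le t'<t$, and phase $t'$ erased it.
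- If $e$ is exposed and $i$ is a sample step, then $e$ has exactly one end in $U_i$, so it has no arrival.
- If $e$ is exposed and $i$ is a query step, then $e$ has an end in $U_i$. Its tail therefore lies in $U_{i-1}$, and phase $i-1$ erased it.

*The exchange.* Let $\psi_y$ exchange $v$ with $\varphi_y(v)$ for all $v\in U_t$, and put $\alpha'=\alpha\circ\psi_y$. At a step $i\le t$, write $[\beta;X]$ for the configuration at the start of the phase, with labels $\beta$ in place of $\alpha$ and with the further arcs $X$ erased. Once $\varphi_y\partial$ is erased, the sets $U_t$ and $\varphi_yU_t$ span isomorphic free subgraphs, both cut off from the rest. Hence
$$
[\alpha;\varphi_y\partial]=[\alpha';\varphi_y\partial],\qquad
[\alpha';\varphi_y(\partial\cup F_t)]=[\alpha;F_t\cup\varphi_y\partial].\tag{4.4}
$$

The phase consists of four sweeps, each changing one step at a time.

| Sweep | Order of steps | Change at each step | $\beta$ |
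|---|---|---|---|
| 1 | $t,\dots,1$ | $[\alpha;\emptyset]\to[\alpha;\varphi_y\partial]$ | $\alpha$ |
| 2 | $1,\dots,t$ | $[\alpha';\varphi_y\partial]\to[\alpha';\emptyset]$ | $\alpha'$ |
| 3 | $t,\dots,1$ | $[\alpha';\emptyset]\to[\alpha';\varphi_y(\partial\cup F_t)]$ | $\alpha'$ |
| 4 | $1,\dots,t$ | $[\alpha;F_t\cup\varphi_y\partial]\to[\alpha;F_t]$ | $\alpha$ |

By (4.4), each sweep starts where the previous one ends. When a step is changed, all earlier steps are in configuration $[\alpha;\emptyset]$, $[\alpha';\emptyset]$, $[\alpha';\emptyset]$ or $[\alpha;F_t]$, respectively. This gives (M1). Conditions (M2) and (M3) can be read from the table.

If $t+1$ is a query step, perform its erasure between sweeps 2 and 3. At that moment, steps $1,\dots,t$ depend only on $\alpha'$. The erased arcs have tails in $\alpha(U_t)=\alpha'(\varphi_yU_t)$. So this change is a move with $\beta=\alpha'$.

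*Joining the two chains.* The phases use at most $\sum_{t=0}^T(4t+1)\le6T^2$ moves. At the end, every arc has been erased at every step where it is hidden. In particular, no arc inside $D$ remains, and the final schedule is the same for both values of $z_j$. Follow the chain for $z_j=0$, and then the chain for $z_j=1$ in reverse. ∎

### 4.4 Proof of the switching inequality

For a classical learner, let $P$ be the law of its transcript $(M_1,\dots,M_T)$ of states.

**Lemma 4.5 (Simultaneous moves).** *Fix one move in each territory $j\in J_0\subseteq[n]$, using independent indices $y_j$. In every other territory, fix a local schedule depending only on $\alpha$. Leave all remaining arcs free and labeled by $\alpha$. Let $\Delta$ be the alternating sum over the $2^{|J_0|}$ resulting schedules. Then*
$$
\mathbb E\|\Delta\rho\|_1\le C_n(S/R)^{|J_0|/2},\qquad
\mathbb E\|\Delta\sqrt P\|_2^2\le C_n(S/R)^{|J_0|},
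$$
*where the second bound is for classical learners.*

*Proof.* The permutations $\psi_{y_j}$ have disjoint supports. Let $\beta$ be $\alpha$ composed with all of them. Then $\beta$ is uniform and independent of $(y_j)$, and on each territory it agrees with the labeling of that territory's move. Condition on $\beta$. This fixes the initial state.

Let $J_t$ be the set of regions whose move is at step $t$. Let $\Phi_t$ be the channel of that step, and $K_t$ its transition matrix in the classical case. Each move changes only one step, so
$$
\Delta\rho=(\Delta_{J_T}\Phi_T)\circ\dots\circ(\Delta_{J_1}\Phi_1)(\rho_0),\qquad
\Delta\sqrt P=\prod_{t=1}^T\Delta_{J_t}\sqrt{K_t(M_{t-1},M_t)}.\tag{4.5}
$$
By (M1), the factor at step $t$ does not depend on the indices $y_j$ of later moves.

Fix the indices of earlier moves and write $J=J_t$. We claim that, for every Hermitian $X$ and every state $M$, averaging over $(y_j)_{j\in J}$ gives
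$$
\mathbb E\|\Delta_J\Phi_t(X)\|_1\le C_n(S/R)^{|J|/2}\|X\|_1,\qquad
\mathbb E\sum_{M'}\Big(\Delta_J\sqrt{K_t(M,M')}\Big)^2\le C_n(S/R)^{|J|}.\tag{4.6}
$$
For $J=\emptyset$, both hold with constant $1$. At most $n$ steps have $J\ne\emptyset$. Applying (4.6) in (4.5), from the last step to the first, therefore proves the lemma. It remains to verify (4.6).

*Sample steps.* By (M2), the configuration before the erasures is now fixed, and it contains the disjoint free blocks $\beta B_{j,y}$. A block has no arrivals with probability at least $e^{-\eta w}\ge1/2$. We can thus generate its arrivals using a fair sign: on $+1$ the block is empty, and on $-1$ its arrivals follow a suitable residual law. Erasing the block is the same as conditioning its sign to be $+1$.

Let $\xi$ be the image of $X/\|X\|_1$ under the channel conditioned on the signs. Lemma 4.3(a) gives the first bound.

For the second, let $\xi_{M'}$ be the probability of the transition $M\to M'$ given the signs, and put $\tau=2^{-S}N^{-n}$. Apply Lemma 4.3(b) to $\xi_{M'}+\tau$ with $L=(n+2)S$. Then sum over $M'$, using $\sum_{M'}(\xi_{M'}+\tau)\le2$. Removing $\tau$ changes each mixed difference by at most $2^n\sqrt\tau$. The squares of these errors sum to at most $4^nN^{-n}\le4^n(S/R)^{|J|}$.

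*Query steps.* For a fixed batch, (M3) shows that the mixed difference vanishes unless the batch meets $\beta(\bar I_{j,y_j})$ for every $j\in J$. The closures are disjoint, so this has probability at most $\min(1,S/R)^{|J|}$.

In the classical case, the sum in (4.6) is always at most $4^{|J|}$, which gives the second bound. In the quantum case, split $X$ according to the measured batch. The trace norms of the parts sum to at most $\|X\|_1$, and the mixed difference enlarges each by at most $2^{|J|}$. This gives the first bound. ∎

*Proof of Theorem 3.3.* Arrivals in different regions are independent. Suppose slow traces are fixed in the regions of $J_0$. Telescope the difference in each $z_j$, for $j\in J_0$, along the chain of Lemma 4.4. The alternating sum over these bits becomes a sum of at most $(12T^2)^{|J_0|}$ terms covered by Lemma 4.5.

For Part 1, split the law of the arrivals in each region into its slow part and the remainder. Slow traces have the same weights for both values of $z_j$. The two remainders have total weight at most $2p$, and within them we condition on all arrivals in $E(I_j)$. Expanding the product over regions gives the bound
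$$
\sum_{J_0\subseteq[n]}(2p)^{n-|J_0|}\,C_n\delta^{|J_0|}\le C_n(2p+\delta)^n.
$$

For Part 2, let $v_z$ be the square root of the transcript probability on $\alpha\Gamma^z$, given $\alpha$ and $n$ slow traces. View it as a vector in an $L^2$ space, in which labelings and slow traces carry their probabilities and transcripts carry counting measure. This space does not depend on $z$. Telescoping with $J_0=[n]$ gives
$$
\Big\|\sum_z(-1)^{|z|}v_z\Big\|_2\le C_n\delta^n.
$$
Multiply by the indicator of $\mathcal E$ and use the triangle inequality:
$$
\mathbb P_0[\mathcal E\text{ and all regions are slow}]^{1/2}\le C_n\delta^n+\sum_{z\ne0}\mathbb P_z[\mathcal E]^{1/2}.
$$
Square, and add $np$ for the event that some region is not slow. ∎

### 4.5 Proof of the sharp upper bound

Call a cycle *short* if its length is at most $4k$. In a uniform permutation, the cycle through a given point has uniform length in $[N]$. So the expected number of points on short cycles is $4k=o(m)$.

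Call $\pi$ *typical* if at most $m/2$ points lie on short cycles. This has probability $1-o(1)$. The long cycles of a typical permutation contain at least $N/(4k)$ disjoint *pieces*, each consisting of $k$ consecutive points.

*Proof of Theorem 3.1, Part 2.* By discarding resources, we may assume $q\le2kN$ and $r\le2k$. Put
$$
b=\Big\lfloor\frac{S}{20k\log_2N}\Big\rfloor,\qquad
\ell=\Big\lfloor\Big(\frac qN-\frac{\varepsilon k}{4s}\Big)_+\Big\rfloor,\qquad h=\lceil k/s\rceil.
$$

The learner chooses a uniform set of $b$ anchors. While reading the samples, it extends a stored walk from each anchor by up to $\ell$ arcs in each direction. It then uses each batch to extend every walk forward by one arc. All this fits in $S$ bits. Finally, it outputs $m$ iterates determined by its stored arcs, if there are that many.

Each sample extends a given unfinished end with probability $1/N$. By a Chernoff bound, that end fails to advance $\ell$ times with probability $e^{-\Omega(k)}=N^{-\omega(1)}$. So with probability $1-o(1)$, every walk reaches length $2\ell+r\ge h$.

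If $x,\pi^h(x),\dots,\pi^{(s-1)h}(x)$ are all anchors, their walks join into one of length at least $sh\ge k$. This determines the iterate of $\pi^{-\ell}(x)$. For typical $\pi$, fix one such $s$-tuple in each piece. The expected number of these tuples that consist entirely of anchors is
$$
\Omega\Big(\frac Nk\Big(\frac bN\Big)^s\Big)=\Omega\Big(\frac{N^{1-s(1-\sigma)}}{k^{s+1}\log^sN}\Big)=\omega(m),
$$
by (3.1). The tuples are disjoint, so these events are pairwise negatively correlated, and the variance is at most the mean. Chebyshev's inequality gives at least $m$ such tuples with probability $1-o(1)$. Their starts are distinct. ∎

### 4.6 Proof of the sharp lower bound and prescribed-start baseline

*Proof of Theorem 3.1, Part 1.* Apply Lemma 4.1 with $\eta=1/(4k)$, and fix the best seed. The stepped learner has $\lambda\le q/N+o(k)$ and $T=O(k^2)$. Let $\zeta$ be its success probability.

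*A random test pair.* Choose independent uniform points $x_0,u_0,\dots,u_s$, and write $x_i=\pi^i(x_0)$. Let $\mathcal E$ be the event that the output contains $(x_0,x_k)$. Let $\mathcal G$ be the event that $\pi$ is typical and the chosen points lie on long cycles, pairwise at distance more than $4k$.

For typical $\pi$, a successful list has at least $m/2$ starts on long cycles. Given such an $x_0$, the points $u_j$ satisfy $\mathcal G$ with probability $1-o(1)$. Hence
$$
\mathbb P[\mathcal G\cap\mathcal E]\ge(\zeta-o(1))\frac m{4N}.\tag{4.7}
$$

*The switching family.* Fix a tuple $(\pi,x_0,u_0,\dots,u_s)$ in $\mathcal G$. Put
$$
\ell=\Big\lceil\frac qN+\frac{\varepsilon k}{4s}\Big\rceil,\qquad c_j=\Big\lfloor\frac{j(k-1)}s\Big\rfloor\quad(0\le j\le s).
$$
The *window* of a point $x$ is the path $\pi^{-\ell-r}(x),\dots,\pi^{\ell+1}(x)$. It has at most $(1-\varepsilon/2)k/s+4$ vertices. So the windows of all the points $x_{c_j}$ and $u_j$ are disjoint.

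Region $j$ consists of the inner vertices of the windows of $x_{c_j}$ and $u_j$. Its core consists of these two points and their images. Let $\pi^z$ be obtained from $\pi$ by exchanging the images of $x_{c_j}$ and $u_j$ whenever $z_j=1$.

For either value of $z_j$, the arcs meeting the region form two directed paths of the same length. Any two unused pieces contain a copy. We obtain an $(s+1,R,2k)$-switching family with $R=\Omega(N/k)$, and therefore
$$
\delta^2=O(k^9N^{\sigma-1}).
$$

Apply Lemma 4.2 with $\mu=1$, $x=\ell$ and $K=8$. Since $q/N\le k$,
$$
\ln p\le k(\theta-1-\ln\theta)-\frac{\varepsilon k}{4s}\ln\theta+o(k).
$$
A fixed $\theta$ close enough to $1$ gives $p=e^{-\Omega(k)}=N^{-\omega(1)}$.

*Switched permutations hide the pair.* Fix $z\ne0$, and let $j_1$ be its first nonzero index. On $\mathcal G$, consider the map
$$
(\pi,x_0,u_0,\dots,u_s)\longmapsto\big(\pi^z,\ x_0,\ x_k,\ (x_{c_j})_{z_j=1,\,j>j_1},\ (u_j)_{z_j=0}\big).
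$$
This map is injective. First recover $x_{c_{j_1}}=(\pi^z)^{c_{j_1}}(x_0)$. For each switched $j$, let $i$ be the next switched position $c_{j'}$, or $k$ if there is none. Then $u_j=(\pi^z)^{-(i-c_j)}(x_i)$. Undoing the switches recovers $\pi$.

Both sides of the map consist of a permutation and $s+2$ points. Thus, on $\mathcal G$, the law of $(\pi^z,x_0,x_k)$ is pointwise at most the uniform law. Since a list has only $m$ pairs, the run on $\pi^z$ satisfies
$$
\mathbb P_z[\mathcal G\cap\mathcal E]\le m/N^2.\tag{4.8}
$$

*Conclusion.* For each tuple in $\mathcal G$, apply Theorem 3.3, Part 2, to the event that $(\alpha(x_0),\alpha(x_k))$ is listed. The law of the tuple and the event $\mathcal G$ are invariant under relabeling. Averaging over tuples and using (4.8) gives
$$
\mathbb P[\mathcal G\cap\mathcal E]\le N^{-\omega(1)}+O\big((k^9N^{\sigma-1})^{s+1}\big)+O(m/N^2).
$$
By (3.1), the right side is $o(m/N)$. Comparison with (4.7) yields $\zeta=o(1)$. ∎

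*Proof of Corollary 3.2.* For the upper bound, keep one pointer and a counter, and stop after $k$ advances. The number of available advances is $\operatorname{Bin}(q,1/N)+r$, which is at least $k$ with probability $1-o(1)$.

For the lower bound, let $x_0$ be the prescribed start and take $\eta=1/(8k)$. Use windows $\pi^{-(k-1)}(x),\dots,\pi^{k+1}(x)$, and form one region from the windows of $x_{k-1}$ and a uniform point $u_0$. With probability $1-o(1)$, these are disjoint simple paths and at least $N/2$ points lie on long cycles. We then have a $(1,\Omega(N/k),4k)$-switching family. The vertex $x_0$ is on the boundary, so the initial state may depend on its label.

Lemma 4.2 with $x=k-1-r\ge q/N+\varepsilon k-1$ gives $p=e^{-\Omega(k)}$. Also $\delta^2=O(k^9N^{\sigma-1})=o(1)$. By the injection above, the learner outputs $x_k$ on the switched permutation with probability at most $1/N$. Theorem 3.3, Part 2, now gives success probability $o(1)$. ∎

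## 5 Regular Graphs of Large Girth

Regions need not be paths. Taking them to be layers of trees gives a lower bound that applies to every pair of regular graphs of large girth.

**Theorem 5.1 (Indistinguishability at large girth).** *Fix $d\ge2$, $\sigma\in(0,1)$ and $a>0$. There is $c>0$ for which the following holds for large $N$. Assume that:*

- *$G$ and $H$ are $d$-regular graphs on $[N]$ of girth at least $g$, where $a\log N\le g\le N^c$;*
- *a classical or quantum $(\lfloor N^\sigma\rfloor,q,r)$-learner satisfies $q/N+r\le cg$.*

*Then, for uniform $\alpha$, its acceptance probabilities on $\alpha G$ and $\alpha H$ differ by at most $1/N$.*

*Proof.* For a small constant $c_1>0$, put
$$
n=\Big\lceil\frac{12}{1-\sigma}\Big\rceil,\quad\ell=\lfloor c_1g\rfloor,\quad h=n(2\ell+2),\quad g_0=2h+2,\quad w=4(h+1)(d-1)^h.
$$
We choose $c_1$ and $c$ small enough that
$$
g_0<g,\qquad w\le N^{(1-\sigma)/21},\qquad\text{and }(2d)^{g_0}\le\sqrt N\text{ if }d\ge3.
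$$
For $d\ge3$ this is possible because $g\le2\log_2N+2$. For $d=2$ it is possible because $w=O(g)=O(N^c)$.

A *far switch* replaces edges $uv,u'v'$ by $uv',u'v$, subject to two conditions on the graph $G_0$ of unchanged edges. Its girth exceeds $g_0$, and the four vertices are pairwise at distance at least $g_0$ in it. The graphs before and after a far switch both have girth greater than $g_0$.

By Lemma A.1, $O(N)$ far switches join $G$ to a graph isomorphic to $H$. Apply Lemma 4.1 with $\eta=1/(2w)$ and fix the seed. It suffices to show that one far switch, from $G_1$ to $G_2$, changes the average final state by $O(N^{-3})$ in trace norm.

*The switching family.* The balls of radius $h$ around $v$ and $v'$ in $G_0$ are disjoint complete $(d-1)$-ary trees. Fix an isomorphism between them, and call corresponding vertices $x,x'$ *twins*. To *cross* between two consecutive levels means to replace every pair of twin edges $xy,x'y'$ between them by $xy',x'y$.

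Two crossings cancel up to isomorphism, as is seen by exchanging all twins on the levels between them. The switch from $G_1$ to $G_2$ is itself a crossing, just above the roots.

Divide levels $0,\dots,h-1$ into $n$ blocks of $2\ell+2$ levels. Region $j$ is block $j$ of both trees, without its first and last levels. Its core is the two middle levels. Let $\Gamma^z$ be $G_1$ crossed in core $j$ whenever $z_j=1$. Then
$$
\Gamma^z\cong G_1\ \text{ if $|z|$ is even},\qquad\Gamma^z\cong G_2\ \text{ if $|z|$ is odd}.\tag{5.1}
$$

Each region meets at most $w$ arcs, and crossing does not change its isomorphism type. A ball of radius $2h$ in $G_1$ has at most $w^2$ vertices. We can therefore greedily choose at least $N/w^2-2$ vertices at distance more than $2h$ from each other and from $v,v'$. Each is the root of a tree of the same shape, and two such trees contain a copy of any region. This gives an $(n,R,w)$-switching family with $R=\Omega(N/w^2)$.

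*The estimates.* If $c\le c_1/4$, then $r\le\ell/2$, $\lambda\le cg+1$ and $T=O(w^2)$. Hence
$$
\delta=O\big(w^5N^{-(1-\sigma)/2}\big)\le N^{-(1-\sigma)/4}.
$$
The edges meeting a region form a forest. It has at most $w^2$ paths from boundary to core, each of length at least $\ell$. Lemma 4.2 gives
$$
p\le w^2\theta^{-\ell/2}e^{3\lambda\theta}.
$$
Since $\ell=\Omega(\log N)$, we can fix $\theta$ with $\theta^{\ell/4}\ge N^2$. Then decrease $c$ until $e^{3\lambda\theta}\le\theta^{\ell/4}$. This gives $p\le1/N$.

Theorem 3.3, Part 1, together with (5.1), now yields
$$
2^{n-1}\big\|\mathbb E_\alpha\rho(\alpha G_1)-\mathbb E_\alpha\rho(\alpha G_2)\big\|_1\le C_n(p+\delta)^n=O(N^{-3}).\qquad∎
$$

The next two corollaries concern learners without queries. They show that the order $gN$ is attained both for cycles and for expanders.

**Corollary 5.2 (Gap cycle counting).** *Let $\sigma,a,c$ be as in Theorem 5.1 with $d=2$, and let $k$ divide $N$, with $a\log N\le k\le N^c$. With $N^\sigma$ bits or qubits, distinguishing a union of $k$-cycles from one $N$-cycle takes $\Theta(kN)$ samples. The upper bound needs only $O(\log N)$ bits.*

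*Proof.* The lower bound is Theorem 5.1. For the upper bound, walk $k$ steps without backtracking and test for a return. Each step waits for $O(N)$ samples in expectation. ∎

**Corollary 5.3 (Cuts and independent sets).** *Fix $\varepsilon>0$ and $\sigma\in(0,1)$. For some $d$ and infinitely many $N$, each of the following tasks on $d$-regular graphs needs $\Omega(N\log N)$ samples with $N^\sigma$ bits or qubits:*

- *approximating the value of Max-Cut with ratio $1/2+\varepsilon$;*
- *approximating the independence number with ratio $\varepsilon$.*

*The hard instances can be distinguished with $O(N\log N)$ samples and $O(\sqrt N\log N)$ bits.*

*Proof.* For arbitrarily large $d$, Lubotzky, Phillips and Sarnak [LPS88] construct infinitely many $d$-regular graphs $X$ of girth $\Omega(\log|X|)$ in which every eigenvalue but the largest has modulus at most $2\sqrt{d-1}$. Let $G$ be the bipartite double cover of $X$, and let $H$ be two disjoint copies of $X$. Both have girth $\Omega(\log N)$.

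The graph $G$ has a cut containing all edges and an independent set containing half the vertices. By the eigenvalue bound, a cut of $H$ contains at most a $1/2+1/\sqrt d$ fraction of the edges. Likewise, an independent set of $H$ contains at most a $2/\sqrt d$ fraction of the vertices. Take $d$ large and apply Theorem 5.1.

The upper bound is the collision test of [GR99]. From one vertex, run $C\sqrt N$ independent random walks of length $L=\lceil C\log N\rceil$, and as many of length $L+1$. In $G$, the two sets of endpoints are disjoint. In $H$, the walks mix within one copy of $X$, so the sets meet with probability at least $0.9$ for large $C$.

To take a step, a walk waits until it has seen all $d$ outgoing arcs, and then chooses one with its own coins. Each wait is a sum of $d$ geometric variables of mean $O(N)$. A Chernoff bound and a union bound show that all walks finish within $O(N\log N)$ samples with probability $1-o(1)$. ∎

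## 6 Related Work and Model Boundary

The lower bounds here combine near-linear memory with many independent occurrences of each edge. To our knowledge, earlier work gives no sample bound linear in the depth or girth in this regime. Table 1 summarizes the nearest models.

**Hidden permutation iterates.** The list objective and the combination of samples with batches come from Wan, Liu and Hu [WLH26]. Their converse counts the walks revealed by the transcript. In our range the samples may reveal every walk, so the bound has to come from memory.

**Pointer chasing and cycle counting.** Round lower bounds for pointer chasing are classical [NW93], and Verbin and Yu [VY11] introduced gap cycle counting. Assadi and N [AN21] proved that its noisy version needs $\Omega(k)$ passes for small-space algorithms in adversarial order. Our upper bound adapts their algorithm that stitches short walks together; Chiplunkar, Kallaugher, Kapralov and Price [CKKP22] analyze similar merging in random order. Encoding the answer as a parity of crossings, as in (5.1), also comes from this line of work [VY11, AN21, AS23].

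**Stochastic streams.** Crouch, McGregor, Valiant and Woodruff [CMVW16] studied sample–space tradeoffs for i.i.d. edges. The closest lower bound is that of Assadi and Sundaresan [AS23]. They treat noisy gap cycle counting in random order, and in stochastic streams through a two-party argument suited to a bounded number of samples per edge. Voronova [Vor26] extends their random-order bound to quantum memory using [BRW08], and shows that $2k$ randomly ordered copies of each edge suffice for a logarithmic-space walker. Corollary 5.2 shows that, for i.i.d. samples, such a walker is optimal up to a constant.

**Random queries.** Raz and Zhan [RZ20] and Dinur [Din24] bound the product of samples and memory in terms of sensitivity and total influence, respectively. The idea that a small memory cannot keep track of which coordinates are missing is theirs. One iterate depends on only $k$ edges, and a bound of the form $qS\gtrsim kN$ says little once $S\ge k$. Our use of square roots resembles the amplitude hybrid of [BBBV97].

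**Max-Cut.** The bounds of Kapralov, Khanna and Sudan [KKS15] for random-order and i.i.d. streams reach memory about $\sqrt N$. Kapralov and Krachun [KK19] reach linear memory for one adversarial pass. Fei, Minzer and Wang [FMW25, FMW26] treat several adversarial passes. Corollary 5.3 covers every memory exponent below one, up to the sample size at which random walks separate the hard instances.

*Table 1. Nearby lower bounds.*

| Work | Access | Objective | What is bounded |
|---|---|---|---|
| [WLH26] | i.i.d. edges, one batch | list of iterates | samples at fixed depth, unlimited memory |
| [AN21] | adversarial passes | noisy cycle counting | passes against memory |
| [AS23] | random order or short i.i.d. stream | noisy cycle counting | memory |
| [RZ20, Din24] | i.i.d. coordinates | Boolean function | samples times memory |
| **This paper** | i.i.d. edges, many batches | iterates; any property at large girth | samples and rounds at memory $N^\sigma$ |

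## 7 Discussion and Open Problems

To first order, a learner with memory $N^\sigma$ can do no better than to grow walks from random anchors and join those that meet. Theorem 3.3 explains why: each slow region costs a factor of about $S/N$, however the memory is encoded.

**Limitations and model boundaries.** Four questions are not settled here.

1. *The edges of the staircase.* When $(1-\gamma)/(1-\sigma)$ is an integer, the polynomial factors in $k$ and $\log N$ matter. When $k=O(\log N)$, unusually fast walks matter as well.
2. *Large depth.* The length of the hybrid chain restricts us to $k\le N^\kappa$. Does a prescribed start cost $\Omega(kN)$ samples for all $k$ up to roughly $N/S$?
3. *Quantum learners.* Part 2 of Theorem 3.3 uses the classical transcript. We do not know the leading constant for list recovery with quantum memory, and we do not treat queries in superposition.
4. *Graphs with short cycles.* Does Theorem 5.1 extend to any two bounded-degree graphs with the same distribution of radius-$g$ neighborhoods? Our proof needs a sequence of local switches between the two graphs.

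## Appendix A. Connecting Graphs of Large Girth by Far Switches

The first step below is an extremal argument in the style of Erdős and Sachs [ES63].

**Lemma A.1.** *Fix $d\ge2$. Let $g_0\ge3$, and assume $(2d)^{g_0}\le\sqrt N$ if $d\ge3$. For large $N$, any two $d$-regular graphs $G,H$ on $[N]$ of girth greater than $g_0$ are joined, up to isomorphism, by $O(N)$ far switches.*

*Proof.* Far switches are reversible. For $d=2$, a switch between two different cycles is far and merges them, so both graphs can be turned into an $N$-cycle.

Now let $d\ge3$. In a graph of maximum degree $2d$, a ball of radius $g_0$ has $O(\sqrt N)$ vertices. So we can always find vertices and edges far from any bounded set.

*Step 1: a union of large girth.* Color $G$ red and $H$ blue, and regard their union $K$ as a multigraph. Relabel $H$ so as to maximize the girth $t$ of $K$ and, subject to that, to minimize the number of $t$-cycles. We claim that $t>g_0$.

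Otherwise, some $t$-cycle changes color at a vertex $v$. Choose $u$ at distance more than $g_0$ from $v$, and exchange the labels $u,v$ in $H$. Take a cycle of length at most $t$ in the new union. Cut it at each of $u,v$ where it changes color, and read its edges in the old union.

- With no cut, they form a closed trail. This must be an old $t$-cycle that does not change color at $v$.
- With one cut, they form a trail from $u$ to $v$ of length at most $t$, which is impossible.
- With two cuts, they form two trails of length less than $t$. Each is closed or joins $u$ to $v$, and both cases are impossible.

So the exchange creates no shorter cycle and reduces the number of $t$-cycles. This contradiction proves the claim.

*Step 2: bounded changes.* Pair the red and blue edges at each vertex. This decomposes $K$ into alternating closed trails. Starting from $G$, follow these trails, deleting red edges and adding blue ones. After each deletion we have a subgraph of $K$ that is $d$-regular except for two missing edge-ends, at vertices $u$ and $v$, which may coincide.

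In each such subgraph, choose an edge $xy$ at distance at least $g_0$ from $u$ and $v$, and replace it by $ux,vy$. A cycle through a new edge contains an old path from $\{x,y\}$ to $\{u,v\}$, or an old path from $x$ to $y$ other than the edge $xy$. Either path has length at least $g_0$.

We obtain a sequence of $O(N)$ graphs from $G$ to $H$, all $d$-regular and of girth greater than $g_0$. Consecutive graphs differ in $O(1)$ edges.

*Step 3: realizing a bounded change.* Let $G_1,G_2$ be consecutive graphs, and put $b=|G_1\setminus G_2|=O(1)$. Choose $b+1$ common edges, called *helpers*, at distance at least $g_0$ in $G_1\cup G_2$ from one another and from the differing edges. Let $F$ be $G_1\cap G_2$ without the helpers.

Call the $2b+2$ ends of the helpers *ports*, and the other $2b$ missing edge-ends of $F$ *stubs*. In $F$, a port is at distance at least $g_0$ from every other port and every stub. For the other end of its own helper, this follows from the girth. The same bound holds after adding any matching on ports and stubs that leaves this port unmatched.

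In $G_1$, switch each edge of $G_1\setminus G_2$ with its own helper. These switches are far: the distances involving a port were just bounded, and the distance between the two stubs is bounded by the girth. Now every stub is matched to a port, and two spare ports are matched to each other. Do the same starting from $G_2$.

A switch between a stub–port edge and the spare edge involves three ports, so it is far. It moves the stub to either spare port, as we choose. Treat the stubs in turn, first vacating the target port if necessary and then moving the stub there. At most $4b$ such switches transform one assignment into the other. Thus $O(1)$ far switches join $G_1$ to $G_2$, and $O(N)$ join $G$ to $H$. ∎
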